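\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x^{\dagger}}
\DeclareMathOperator{\dist}{dist}

\title[Levenberg--Marquardt method with arbitrary H\"older exponents]
{Convergence of Levenberg--Marquardt method under H\"older stability
with an arbitrary exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Levenberg--Marquardt method with Hanke's parameter choice is known to
converge locally under a H\"older stability estimate with exponent
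$\theta>1/2$. We go below this exponent without changing the method. For a
measurement operator of class $C^{s}$ between Banach spaces, we prove geometric
convergence, with the exact ratio, whenever $\theta>1/\min\{s,3\}$. If the
parameter space is a Hilbert space and the derivative at the solution has closed
range and finite-dimensional kernel, we prove convergence whenever
$\theta>1/s$. For smooth operators this allows every exponent, and the
tangential cone condition may fail. For noisy data, we bound the error and the
stopping index. Examples show that both thresholds and the rates are sharp.
\end{abstract}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be real Banach spaces. We wish to recover a solution $\xd$ of
\begin{equation}\label{NOE}
F(x)=y,\qquad F:\mathcal{D}(F)\subset X\to Y,
\end{equation}
from data with noise level $\delta\geq0$. We use the Levenberg--Marquardt method
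(LM-method) in which each step reduces the linearized residual by a fixed factor
$\mu\in(0,1)$. We suppose that $F$ is of class $C^{s}$ and that \eqref{NOE} is
H\"older stable with exponent $\theta$, and we ask for which $\theta$ the method
converges locally.

We give two answers, both valid for every $\mu\in(0,1)$. In Banach spaces,
$\theta>1/\min\{s,3\}$ suffices. The error after $k$ steps is then of exact order
$\mu^{k}$, and the error for noisy data is $O(\delta)$. Our principal result
concerns a Hilbert space $X$ and a derivative $F'(\xd)$ with closed range and
finite-dimensional kernel, which is no restriction on $F$ if $\dim X<\infty$.
Here $\theta>1/s$ suffices. For $\theta<1/2$, the error is
$O(k^{-\theta/(1-2\theta)})$, and the discrepancy principle yields the error
$O(\delta^{\theta})$ after $O(\delta^{-(1-2\theta)})$ steps. See
Theorems~\ref{thm:exact} and~\ref{thm:noisy}.

The method is due to Hanke~\cite{Hanke}, who analyzed it under a condition of
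tangential cone type (TCC); for Banach spaces, see Jin--Yang~\cite{JY}. H\"older
stability was used for the Landweber iteration by de Hoop--Qiu--Scherzer
\cite{dHQS} and Mittal--Giri~\cite{MG}. The works closest to ours are
Ishida--Nagayasu--Nakamura~\cite{INN} and Ishida--Nagayasu~\cite{IN}, which treat
the LM-method in Hilbert and Banach spaces, respectively. They assume that $F'$
is Lipschitz continuous and that $\theta=(1+\varepsilon)/2>1/2$, which implies
the TCC. For $\varepsilon<1$, they bound the Bregman distance by
$O(k^{-(1+\varepsilon)/(1-\varepsilon)})$, and \cite[Section~6]{INN} asks
whether a faster rate holds. Small exponents are of interest because, for
analytic problems with finitely many unknowns, uniqueness gives H\"older
stability with no control of the exponent, see C\^arstea~\cite{Car}. Variants of
the LM-method whose parameter is an explicit function of the residual and the
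gradient have been studied under H\"older error bounds in \cite{AAFV,SRA}, and
under a \L ojasiewicz gradient inequality in \cite{AAFV}. Those results do not
cover Hanke's choice.

The analysis in \cite{Hanke,IN,INN} rests on the fact that $\xd-x$ nearly solves
the equation linearized at $x$. This can be false for $\theta\leq1/2$. We
construct instead a function $V$ such that a negative multiple of $\nabla V(x)$
nearly solves it, and show that $V$ decreases along the iteration. The
construction borrows two ideas from the Lipschitz stratifications of
Mostowski~\cite{Mo} and Parusi\'nski~\cite{Pa}: extending a tangent field stratum
by stratum, and controlling logarithmic derivatives by a preparation theorem.
Such stratifications have been applied to subgradient methods by
Lai--Song~\cite{LS} and Chzhen--Schechtman~\cite{CS}. We need in addition that
the field is a gradient, that it satisfies an Euler-type identity, and that its
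leading constants are exact. The last point is what allows every $\mu$.

Section~\ref{sec:geometry} constructs $V$ for polynomials. Section~\ref{sec:LM}
describes the method and the assumptions and estimates the steps. Exact data are
treated in Section~\ref{sec:exact} and noisy data in Section~\ref{sec:noisy}.
Section~\ref{sec:sharp} contains the examples.

\section{Geometry of subanalytic sets}\label{sec:geometry}
Throughout the paper, $c$ and $C$ are positive constants that may change from
line to line, and $a\asymp b$ means $cb\leq a\leq Cb$. For a nonzero number or
vector $a$, we put $\ell(a)=\log(1/\|a\|)$, and we read $\ell(a)a$ as $0$ if
$a=0$. Since $u\log u$ is bounded on bounded subsets of $(0,\infty)$,
\begin{equation}\label{log}
\ell(a)a=\ell(b)a+O(b)\qquad\text{if } b>0 \text{ and } \|a\|=O(b).
\end{equation}

``Subanalytic'' means globally subanalytic. We use freely that subanalytic sets
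and functions admit finite analytic cell decompositions, and that
$\dim(\overline{M}\setminus M)<\dim M$ for subanalytic $M\neq\emptyset$, see
\cite{DM}.

\subsection{Admissible vectors}
We need the preparation theorem of Parusi\'nski~\cite{Pa} and
Lion--Rolin~\cite{LR} in the following form.

\begin{lemma}[\textup{\cite[Theorem~2.4]{CM}}]\label{lem:prep}
Let finitely many subanalytic functions $f(w,t)$ on $\R^{n}\times\R$ and finitely
many subanalytic subsets be given. There is a finite partition of
$\R^{n}\times\R$, compatible with these subsets, into subanalytic cylinders of
two kinds.
\begin{enumerate}
\item Graphs $t=\omega(w)$, on which each $f$ equals a function $g(w)$.
\item Bands, that is, regions strictly between two analytic graphs (possibly
$\pm\infty$). For each band there is a center $\omega(w)$ such that, on the band,
$t\neq\omega(w)$ and each $f$ has the form
\[
f=\varphi_{0}\,U(\varphi_{1},\dots,\varphi_{m}),\qquad
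\varphi_{l}=g_{l}(w)|t-\omega(w)|^{r_{l}},\quad r_{l}\in\mathbb{Q}.
\]
The map $(\varphi_{1},\dots,\varphi_{m})$ is bounded, and $U$ is analytic and
nonzero near the closure of its image.
\end{enumerate}
The functions $\omega,g,g_{l}$ are subanalytic and analytic on the base of the
cylinder.
\end{lemma}

\begin{definition}[admissible vector]
Let $M\subset\R^{n}$ be a manifold with a finite family $\mathcal{F}$ of analytic
functions, and let $\kappa\in\{0,1\}$ and $K\geq\kappa$. A vector $\zeta$ is
$(\kappa,K)$-admissible at $x\in M$ if it is tangent to $M$ at $x$ and
\[
|df(x)\zeta-\kappa\,\ell(f(x))f(x)|\leq K|f(x)|,\qquad f\in\mathcal{F}.
\]
A \emph{system} on $\R^{n}$ is a finite partition into subanalytic analytic
manifolds, called pieces, with a finite family of subanalytic functions that are
analytic on each piece. Admissibility for a system refers to the piece through
the point.
\end{definition}

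\begin{lemma}\label{lem:lift}
For every system on $\R^{n}\times\R^{n'}$, there are a system on $\R^{n}$ and
$C\geq1$ with the following property. If $\zeta$ is $(\kappa,K)$-admissible at
$w\in\R^{n}$ and $x\in\R^{n'}$ is arbitrary, then some vector $(\zeta,\xi)$ is
$(\kappa,CK)$-admissible at $(w,x)$.
\end{lemma}
\begin{proof}
By induction, it suffices to treat $n'=1$. Apply Lemma~\ref{lem:prep} to the given
functions and pieces. Take a system on $\R^{n}$ that is compatible with the bases
of the cylinders and contains all $g$ and $g_{l}$, extended by zero. On a graph,
$\xi=d\omega(w)\zeta$ has the required property. On a band, put
$\sigma=x-\omega(w)$ and
\[
\xi=d\omega(w)\zeta+\kappa\,\ell(\sigma)\sigma .
\]
The vector $(\zeta,\xi)$ is tangent to the part of the band lying over the piece
through $w$, and hence to the piece through $(w,x)$. Let $\partial$ be the
derivative along it. Since $\partial\sigma=\kappa\ell(\sigma)\sigma$ and $\zeta$
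is admissible,
\[
|\partial\varphi_{l}-\kappa\,\ell(\varphi_{l})\varphi_{l}|\leq K|\varphi_{l}|,
\qquad 0\leq l\leq m.
\]
For $l\geq1$, the function $\varphi_{l}$ is bounded, so
$|\partial\varphi_{l}|\leq CK$. Thus $|\partial U|\leq CK|U|$. As $\ell(U)$ is
bounded and $\kappa\leq K$, we get $|\partial f-\kappa\ell(f)f|\leq CK|f|$.
\end{proof}

\subsection{A stratification}
Fix polynomials $f_{1},\dots,f_{q}$ on $\R^{n}$, and let $B$ be the closed unit
ball. For manifolds $S_{1},\dots,S_{\nu}\subset B$, we write
\[
Z_{i}=S_{1}\cup\dots\cup S_{i},\qquad d_{i}(x)=\dist(x,Z_{i}),\qquad d_{0}(x)=1.
\]
We denote by $T_{i}(x)$ and $N_{i}(x)$ the orthogonal projections onto the
tangent and normal spaces of $S_{i}$ at $x$.

\begin{lemma}\label{lem:strat}
There is a partition of $B$ into analytic manifolds
$S_{1}=\{0\},S_{2},\dots,S_{\nu}$ with all $Z_{i}$ compact, and there are finite
families $\mathcal{F}_{i}$ of analytic functions on $S_{i}$, containing
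$f_{1},\dots,f_{q}$ and the entries of $T_{i}$, such that the following hold.
\begin{enumerate}
\item $\|df(x)\|\leq C|f(x)|/d_{i-1}(x)$ for $x\in S_{i}$ and
$f\in\mathcal{F}_{i}$.
\item Points $x,z\in S_{i}$ with $|z-x|\leq c\,d_{i-1}(x)$ are joined by a path
in $S_{i}$ of length at most $C|z-x|$, on which $d_{i-1}\geq d_{i-1}(x)/2$.
\item Let $j<i$, $w\in S_{j}$ and $x\in S_{i}$. If $\zeta$ is
$(\kappa,K)$-admissible at $w$, then there is a $(\kappa,CK)$-admissible vector
$\xi$ at $x$ with
\[
|\xi-\zeta-\kappa\,\ell(x-w)(x-w)|\leq CK|x-w|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We construct compact subanalytic sets $B=B_{n}\supset\dots\supset B_{0}\ni0$ with
$\dim B_{m}\leq m$. Let $B_{m}$ be given, where $m\geq1$. Split its
$m$-dimensional cells according to which Pl\"ucker coordinate of the tangent space
has the largest modulus, and decompose again with the corresponding $m$ variables
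listed first. This shows that, up to a set of dimension less than $m$, $B_{m}$ is
a finite disjoint union of graphs $M$ of analytic subanalytic maps $\psi$ with
bounded derivative, each defined on an open subset $\Omega$ of a coordinate
$m$-plane.

We treat these graphs one after another. Each treated graph produces a system on
$\R^{n}$, and ``earlier systems'' are those produced so far, in dimension $m$ or
higher. The treatment of $M$ has three steps.

First, let $\mathcal{F}_{M}$ consist of $f_{1},\dots,f_{q}$, the entries of the
tangent projection of $M$, and the functions of all earlier systems. Delete from
$\Omega$ a closed subanalytic set of dimension less than $m$, so that $M$ lies
locally in a single piece of each earlier system. All functions in
$\mathcal{F}_{M}$ are then analytic on $M$.

Second, regard them as functions of $u\in\Omega$, and apply Lemma~\ref{lem:prep}
with each coordinate $u_{l}$ in turn as the last variable. In the interior of a
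band, the prepared form gives $|\partial f/\partial u_{l}|\leq
C|f|/|u_{l}-\omega|$. Delete from $\Omega$ the boundaries of all cylinders and
the closures of the graphs of all centers. Then
\begin{equation}\label{grad}
|\nabla f(u)|\leq C|f(u)|/\dist(u,\R^{m}\setminus\Omega),\qquad
u\in\Omega,\ f\in\mathcal{F}_{M}.
\end{equation}

Third, take a system in the variables $(w,x)\in\R^{n}\times\R^{n}$ that has
$\R^{n}\times M$ as a piece and contains the coordinates of $x-w$ and the
functions $f(x)$, $f\in\mathcal{F}_{M}$, extended by zero. The system produced by
$M$ is the one that Lemma~\ref{lem:lift} associates with it.

After all graphs have been treated, let $B_{m-1}$ be the closure of the union of
$\{0\}$, $B_{m}\setminus\bigcup M$ and the sets $\overline{M}\setminus M$. The
strata of dimension $m$ are the nonempty sets $M\setminus B_{m-1}$, with the
families $\mathcal{F}_{M}$. Finally, the points of $B_{0}$ are strata. We treat
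them by the first and third steps, the origin last. We number all strata in the
reverse order of their treatment. Each $Z_{i}$ is compact, because the closure of
a stratum of dimension $m$ adds only points of $B_{m-1}$.

Let $S_{i}$ have dimension $m\geq1$. It is the graph of $\psi$ over an open set
$\Omega_{i}\subset\Omega$. For $x=(u,\psi(u))\in S_{i}$, lift to $S_{i}$ the
segment from $u$ to a nearest point of $\R^{m}\setminus\Omega_{i}$. Since $\psi'$
is bounded, the lift ends at a point of
$\overline{S_{i}}\setminus S_{i}\subset Z_{i-1}$, and
$d_{i-1}(x)\leq C\dist(u,\R^{m}\setminus\Omega_{i})$. With \eqref{grad}, this
gives (a). Lifting segments also gives (b). For points, (a) and (b) are trivial.

In (c), $S_{j}$ was treated after $S_{i}$. Hence $\zeta$ is admissible for the
system produced by the graph containing $S_{i}$, and Lemma~\ref{lem:lift}
provides $\xi$. Admissibility with respect to the coordinates of $x-w$ and
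\eqref{log} give the stated inequality.
\end{proof}

Integrating (a) along the paths in (b), we obtain
\begin{equation}\label{curv}
\|T_{i}(z)-T_{i}(x)\|\leq\frac{C|z-x|}{d_{i-1}(x)},\qquad
|N_{i}(x)(z-x)|\leq\frac{C|z-x|^{2}}{d_{i-1}(x)},\qquad x,z\in S_{i}.
\end{equation}
Indeed, both bounds are trivial when $|z-x|>c\,d_{i-1}(x)$.

We extend $T_{j}$ and $N_{j}=I-T_{j}$ to $B$. If $d_{j}(x)<d_{j-1}(x)$, we choose
a point $\pi_{j}(x)\in Z_{j}$ nearest to $x$. It lies in $S_{j}$, and we put
$T_{j}(x)=T_{j}(\pi_{j}(x))$. Otherwise, we put $T_{j}(x)=0$. For $x\in B$ and
$a>0$, define
\begin{equation}\label{lambda}
\lambda_{j}(x,a)=\log\frac{d_{j-1}(x)+a}{d_{j}(x)+a}\geq0,
\quad\text{so that}\quad
\sum_{j\leq i}\lambda_{j}(x,a)=\log\frac{1+a}{d_{i}(x)+a}.
\end{equation}

\begin{lemma}\label{lem:angle}
For $x\in S_{i}$, $a>0$ and every $j$, we have
$\lambda_{j}(x,a)\|N_{i}(x)T_{j}(x)\|\leq C$.
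\end{lemma}
\begin{proof}
The left-hand side vanishes for $j\geq i$. Let $j<i$. We have
$\lambda_{j}(x,a)\leq\log(d_{j-1}(x)/d_{j}(x))$, so we may assume that
$d_{j}(x)\leq d_{j-1}(x)/2$. Then $w=\pi_{j}(x)$ satisfies
$d_{j-1}(w)\geq d_{j-1}(x)/2$. By Lemma~\ref{lem:strat}~(a), unit tangent vectors
at $w$ are $(0,C/d_{j-1}(x))$-admissible. Lemma~\ref{lem:strat}~(c) now gives
$\|N_{i}(x)T_{j}(x)\|\leq Cd_{j}(x)/d_{j-1}(x)$, and the claim follows.
\end{proof}

\subsection{A Lyapunov function}
We first attach a function to each stratum.

\begin{lemma}\label{lem:G}
For each $i$, there is $G_{i}\in C^{1}(\R^{n})$ such that $\nabla G_{i}=0$ on
$Z_{i}$ and, for $x,z\in B$ with $a=|z-x|>0$,
\[
\nabla G_{i}(z)-\nabla G_{i}(x)=\lambda_{i}(x,a)N_{i}(x)(z-x)+O(a).
\]
\end{lemma}
\begin{proof}
Let $\Lambda\geq8$, and put $\Omega_{t}=\{d_{i}<4t,\ d_{i-1}>\Lambda t\}$ for
$t>0$. Let $x,z\in\Omega_{t}$ with $|z-x|\leq t$, and let $w,w'$ be any points of
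$Z_{i}$ nearest to $x,z$. Then $w,w'\in S_{i}$, $|w'-w|\leq9t$ and
$d_{i-1}(w)\geq d_{i-1}(x)/2$. Since $T_{i}(w)(x-w)=T_{i}(w')(z-w')=0$,
\eqref{curv} gives
\begin{align*}
w'-w-T_{i}(w)(z-x)&=N_{i}(w)(w'-w)+(T_{i}(w')-T_{i}(w))(z-w')\\
&=O\bigl(t|w'-w|/d_{i-1}(x)\bigr).
\end{align*}
Fix $\Lambda$ so large that this implies $|w'-w|\leq2|z-x|$. Nearest points are
then unique on $\Omega_{t}$, the function $d_{i}^{2}/2$ has the gradient
$x-\pi_{i}(x)$ there, and
\begin{equation}\label{proj}
(z-\pi_{i}(z))-(x-\pi_{i}(x))=N_{i}(x)(z-x)+O\bigl(t|z-x|/d_{i-1}(x)\bigr).
\end{equation}
By mollification, choose a smooth $\chi_{t}$ that equals $1$ on
$\{d_{i}\leq2t,\ d_{i-1}\geq3\Lambda t\}$, is supported in
$\{d_{i}\leq3t,\ d_{i-1}\geq2\Lambda t\}$, and satisfies
$\|D^{l}\chi_{t}\|\leq Ct^{-l}$ for $l=0,1,2$. Put $Q_{t}=\chi_{t}d_{i}^{2}/2$.
Then $|Q_{t}|\leq Ct^{2}$ and $|\nabla Q_{t}|\leq Ct$. Moreover, $\nabla Q_{t}$
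vanishes on $Z_{i}$ and is Lipschitz continuous uniformly in $t$. Define
\[
G_{i}=\log2\sum_{t\in\{1,1/2,1/4,\dots\}}Q_{t}.
\]

Fix $x,z\in B$ and consider the differences $\nabla Q_{t}(z)-\nabla Q_{t}(x)$.
Those with $t<a$ sum to $O(a)$. For $t\geq a$, the difference vanishes unless
$d_{i}(x)/4\leq t\leq d_{i-1}(x)/\Lambda$, and it is given by \eqref{proj} if
$d_{i}(x)<t<d_{i-1}(x)/(4\Lambda)$. The number of $t\geq a$ in the latter range is
$\lambda_{i}(x,a)/\log2+O(1)$, and the errors in \eqref{proj} form a geometric
series with sum $O(a)$. A bounded number of $t$ remain, each contributing $O(a)$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:V}
For polynomials $f_{1},\dots,f_{q}$ on $\R^{n}$, there is $V\in C^{1}(\R^{n})$
with $V(0)=0$ such that, for $x,z\in B$,
\begin{gather}
\nabla V(x)=\ell(x)x+O(\|x\|),\label{V1}\\
\langle\nabla V(z)-\nabla V(x),z-x\rangle\leq(\ell(z-x)+C)\|z-x\|^{2},\label{V2}\\
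df_{l}(x)\nabla V(x)=\ell(f_{l}(x))f_{l}(x)+O(|f_{l}(x)|),\qquad1\leq l\leq q.
\label{V3}
\end{gather}
\end{lemma}
\begin{proof}
We construct functions $R_{i}$ with Lipschitz gradients such that the gradient of
$V_{i}=\sum_{j\leq i}(G_{j}+R_{j})$ is $(1,C)$-admissible at every point of
$S_{1},\dots,S_{i}$. By Lemma~\ref{lem:G}, any such sum satisfies, with
$a=|z-x|$,
\begin{equation}\label{incr}
\nabla V_{i}(z)-\nabla V_{i}(x)=\sum_{j\leq i}\lambda_{j}(x,a)N_{j}(x)(z-x)+O(a).
\end{equation}
We take $R_{1}=0$. Let $i\geq2$, suppose that $V_{i-1}$ has been constructed, and
put $v=\nabla V_{i-1}$. On $S_{i}$, write $v^{\top}=T_{i}v$ and
$v^{\perp}=N_{i}v$.

\emph{Step 1: $v$ is nearly admissible on $S_{i}$.} Let $x\in S_{i}$ and
$d=d_{i-1}(x)$, and let $w\in S_{m}$, $m<i$, be a point of $Z_{i-1}$ nearest to
$x$. Then $x-w$ is normal to $S_{m}$, so
\[
N_{j}(w)(x-w)=(x-w)-T_{j}(w)N_{m}(w)(x-w).
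\]
We use \eqref{incr} with base point $w$. Since
$\|T_{j}N_{m}\|=\|N_{m}T_{j}\|$, Lemma~\ref{lem:angle} and \eqref{lambda} give
\[
v(x)=v(w)+\ell(d)(x-w)+O(d).
\]
The vector $v(w)$ is $(1,C)$-admissible. By Lemma~\ref{lem:strat}~(c), there is a
$(1,C)$-admissible $\xi$ at $x$ with $|v(x)-\xi|\leq Cd$. Therefore
\begin{equation}\label{normal}
|v^{\perp}(x)|\leq Cd_{i-1}(x),
\end{equation}
and $|v^{\top}(x)-\xi|\leq Cd$. By Lemma~\ref{lem:strat}~(a), $v^{\top}(x)$ is
$(1,C)$-admissible too. The entries of $T_{i}$ are bounded and belong to
$\mathcal{F}_{i}$, so
\begin{equation}\label{dT}
\|dT_{i}(x)[v^{\top}(x)]\|\leq C.
\end{equation}

\emph{Step 2: $v^{\perp}$ is Lipschitz continuous on $S_{i}$.} Fix $x\in S_{i}$,
let $z\to x$ in $S_{i}$, and put $a=|z-x|$ and $\eta=T_{i}(x)(z-x)$. We have
\[
v^{\perp}(z)-v^{\perp}(x)=N_{i}(x)(v(z)-v(x))
-dT_{i}(x)[\eta]\,v^{\perp}(x)-dT_{i}(x)[\eta]\,v^{\top}(x)+o(a).
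\]
In the first term, insert \eqref{incr} and $N_{i}N_{j}=N_{i}-N_{i}T_{j}$. Here
$N_{i}(x)(z-x)=o(a)$, and $\lambda_{j}(x,a)$ stays bounded as $a\to0$ for $j<i$.
By Lemma~\ref{lem:angle}, this term has norm at most $Ca+o(a)$. The second term
has norm at most $Ca$ by Lemma~\ref{lem:strat}~(a) and \eqref{normal}. By the
symmetry of the second fundamental form,
$dT_{i}(x)[\eta]\,v^{\top}(x)=dT_{i}(x)[v^{\top}(x)]\,\eta$, which has norm at
most $Ca$ by \eqref{dT}. Thus
\[
\limsup_{z\to x}\frac{|v^{\perp}(z)-v^{\perp}(x)|}{|z-x|}\leq C
\]
with $C$ independent of $x$. Lemma~\ref{lem:strat}~(b) gives
$|v^{\perp}(z)-v^{\perp}(x)|\leq C|z-x|$ when $|z-x|\leq c\,d_{i-1}(x)$. For the
other pairs, this follows from \eqref{normal}.

\emph{Step 3: removal of $v^{\perp}$.} Put $g=-v^{\perp}$ on $S_{i}$ and $g=0$ on
$Z_{i-1}$. By Step~2, \eqref{normal} and \eqref{curv},
\[
|g(z)-g(x)|\leq C|z-x|,\qquad|\langle g(x),z-x\rangle|\leq C|z-x|^{2},\qquad
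x,z\in Z_{i}.
\]
These are the hypotheses of Whitney's extension theorem
\cite[Chapter~VI, Theorem~4]{St} for the values $0$ and the gradients $g$ on the
compact set $Z_{i}$. It provides $R_{i}\in C^{1}(\R^{n})$ with Lipschitz gradient
and $\nabla R_{i}=g$ on $Z_{i}$. Hence $\nabla V_{i}=v$ on $Z_{i-1}$ and
$\nabla V_{i}=v^{\top}$ on $S_{i}$, which completes the induction.

Let $V=V_{\nu}-V_{\nu}(0)$. Admissibility gives \eqref{V3}, and \eqref{incr} with
\eqref{lambda} gives \eqref{V2}. Finally, $\nabla V(0)=0$, $N_{1}=I$ and
$\lambda_{j}(0,a)=0$ for $j\geq2$, so \eqref{incr} with base point $0$ gives
\eqref{V1}.
\end{proof}

\section{LM-method}\label{sec:LM}
We use the method exactly as formulated in \cite{IN}. Fix $p,r>1$, $\mu\in(0,1)$
and $\tau>1/\mu$. Let $J_{p}$ and $J_{r}$ be the duality mappings, that is, the
G\^ateaux derivatives of $\frac1p\|\cdot\|_{X}^{p}$ and
$\frac1r\|\cdot\|_{Y}^{r}$. The Bregman distance is
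\[
D_{p}(z,x)=\tfrac1p\|z\|^{p}-\tfrac1p\|x\|^{p}-\langle J_{p}(x),z-x\rangle.
\]
Let $\|y^{\delta}-y\|\leq\delta$ and $x_{0}^{\delta}=x_{0}$. Given
$x=x_{k}^{\delta}$, we write
\[
A=F'(x),\qquad b=y^{\delta}-F(x),\qquad\beta_{k}=\|b\|.
\]
For $\alpha>0$, let $h_{\alpha}$ minimize
$\Phi_{\alpha}(h)=\frac1r\|b-Ah\|^{r}+\alpha D_{p}(x+h,x)$, so that
\begin{equation}\label{LM}
\alpha\bigl(J_{p}(x+h_{\alpha})-J_{p}(x)\bigr)=A^{*}J_{r}(b-Ah_{\alpha}).
\end{equation}
The next iterate is $x_{k+1}^{\delta}=x+h_{\alpha}$, where $\alpha$ solves
\begin{equation}\label{mu}
\|b-Ah_{\alpha}\|=\mu\|b\|.
\end{equation}
The stopping index $k_{*}$ is the first $k$ with $\beta_{k}\leq\tau\delta$, and
$k_{*}=\infty$ if there is none. Thus
\begin{equation}\label{res}
(1-\tau^{-1})\beta_{k}\leq\|F(x_{k}^{\delta})-y\|\leq(1+\tau^{-1})\beta_{k},
\qquad k<k_{*}.
\end{equation}
Exact data correspond to $\delta=0$. In that case we write $x_{k}$ for the
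iterates, and continue the sequence as a constant if $k_{*}<\infty$. From now on,
constants are independent of $k$, $\delta$, $y^{\delta}$ and $x_{0}$, except in
the remarks and examples, where $x_{0}$ is fixed.

\subsection{Assumptions}
Write $s=m+\gamma$ with $m\in\mathbb{N}$ and $0<\gamma\leq1$. We say that $F$ is
of class $C^{s}$ if its $m$-th Fr\'echet derivative is $\gamma$-H\"older
continuous. In particular, $s=2$ means that $F'$ is Lipschitz continuous.

\begin{assumption}\label{asm:XY}
$X$ is reflexive, strictly convex and smooth, and $Y$ is smooth.
\end{assumption}

\begin{assumption}\label{asm:op}
We have $F(\xd)=y$. On a ball $\mathcal{B}\subset\mathcal{D}(F)$ centered at
$\xd$, the operator $F$ is of class $C^{s}$ with $s>1$, and for some
$\theta\in(0,1]$,
\begin{equation}\label{stab1}
\|x-\xd\|\leq C_{F}\|F(x)-y\|^{\theta},\qquad x\in\mathcal{B}.
\end{equation}
\end{assumption}

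The estimate \eqref{stab1} is weaker than the uniform estimate
\begin{equation}\label{stab2}
\|x-z\|\leq C_{F}\|F(x)-F(z)\|^{\theta},\qquad x,z\in\mathcal{B}.
\end{equation}

\begin{assumption}\label{asm:exp}
One of the following holds.
\begin{itemize}
\item[(A)] Either $\theta>1/\min\{s,2\}$, or $\theta>1/\min\{s,3\}$ and
\eqref{stab2} holds.
\item[(B)] $1/s<\theta\leq1/2$, $X$ is a Hilbert space, $p=2$, and $F'(\xd)$ has
closed range and finite-dimensional kernel.
\end{itemize}
\end{assumption}

\subsection{Preliminary estimates}
The first lemma is a variant of \cite[Lemmas~3.4 and~3.5]{IN}.

\begin{lemma}\label{lem:alpha}
Under Assumption~\ref{asm:XY}, if $\|b-A\bar h\|<\mu\|b\|$ for some
$\bar h\in X$, then \eqref{mu} has exactly one root $\alpha>0$.
\end{lemma}
\begin{proof}
The functional $\Phi_{\alpha}$ is continuous, coercive and strictly convex, so
$h_{\alpha}$ exists and is unique. Its minimal value is concave in $\alpha$, hence
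continuous. If $\alpha_{n}\to\alpha>0$, then $h_{\alpha_{n}}$ is a bounded
minimizing sequence for $\Phi_{\alpha}$ and converges weakly to $h_{\alpha}$. Both
terms of $\Phi_{\alpha}$ are weakly lower semicontinuous and their sum converges,
so each of them converges. Thus $\|b-Ah_{\alpha}\|$ is continuous in $\alpha$.

From $\Phi_{\alpha}(h_{\alpha})\leq\Phi_{\alpha}(\bar h)$, we get
$\|b-Ah_{\alpha}\|<\mu\|b\|$ for small $\alpha$. From
$\Phi_{\alpha}(h_{\alpha})\leq\Phi_{\alpha}(0)$, we get
$D_{p}(x+h_{\alpha},x)\to0$ as $\alpha\to\infty$. Hence $h_{\alpha}\to0$ weakly and
$\liminf\|b-Ah_{\alpha}\|\geq\|b\|$. A root therefore exists.

If $\alpha\neq\alpha'$ were two roots, minimality would give
$D_{p}(x+h_{\alpha},x)=D_{p}(x+h_{\alpha'},x)$ and hence
$h_{\alpha}=h_{\alpha'}$. Then \eqref{LM} gives $J_{p}(x+h_{\alpha})=J_{p}(x)$, so
$h_{\alpha}=0$ by strict convexity. This contradicts \eqref{mu}.
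\end{proof}

In the rest of this section, Assumptions~\ref{asm:XY} and~\ref{asm:op} are in
force. We begin with case (A), where the stability estimate improves itself.

\begin{lemma}\label{lem:below}
In case \textup{(A)}, $\|F'(\xd)h\|\geq c\|h\|$ for all $h\in X$.
\end{lemma}
\begin{proof}
Let $\|h\|=1$ and let $t>0$ be small. By \eqref{stab1} and Taylor's formula,
\[
t\|F'(\xd)h\|\geq(t/C_{F})^{1/\theta}-Ct^{\min\{s,2\}}.
\]
In $F(\xd+th)-F(\xd-th)$, the quadratic terms cancel. Hence \eqref{stab2} gives
\[
2t\|F'(\xd)h\|\geq(2t/C_{F})^{1/\theta}-Ct^{\min\{s,3\}}.
\]
Under (A), the relevant right-hand side is positive for a small $t$ independent
of $h$.
\end{proof}

We combine this with the usual contraction argument for the residual, as in
\cite{Hanke} and \cite[Section~5]{IN}.

\begin{lemma}\label{lem:A}
In case \textup{(A)}, there is $\rho>0$ such that, for $\|x_{0}-\xd\|\leq\rho$,
$\delta\geq0$ and all finite $k\leq k_{*}$, the iterate $x_{k}^{\delta}$ is
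well-defined and
\[
\|x_{k}^{\delta}-\xd\|\asymp\|F(x_{k}^{\delta})-y\|,\qquad
\beta_{k}\asymp\mu^{k}\beta_{0}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:below}, there is a ball $\mathcal{B}'\subset\mathcal{B}$ centered
at $\xd$ on which $F'(x)$ is uniformly bounded below and
$\|F(x)-y\|\asymp\|x-\xd\|$. Put $\sigma=\min\{s,2\}$. Suppose that
$x_{k}^{\delta}\in\mathcal{B}'$ and $\tau\delta<\beta_{k}\leq\bar\beta$, where
$\bar\beta$ is a small constant. By \eqref{res}, $\bar h=\xd-x_{k}^{\delta}$
satisfies $\|\bar h\|\leq C\beta_{k}$ and
\[
\|b-A\bar h\|\leq\delta+C\beta_{k}^{\sigma}<\mu\beta_{k}.
\]
By Lemma~\ref{lem:alpha}, the step $h$ is well-defined, and
$c\|h\|\leq\|Ah\|\leq(1+\mu)\beta_{k}$. Hence $x_{k+1}^{\delta}\in\mathcal{B}'$,
and \eqref{mu} gives
\begin{equation}\label{ratio}
\beta_{k+1}=\mu\beta_{k}\bigl(1+O(\beta_{k}^{\sigma-1})\bigr).
\end{equation}
For small $\bar\beta$, it follows that
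$\mu/2\leq\beta_{k+1}/\beta_{k}\leq(1+\mu)/2$. If $\rho$ is small and $k_{*}>0$,
then $\beta_{0}\leq\bar\beta$ by \eqref{res}, so the argument applies inductively
to all $k<k_{*}$. Finally, $\sum_{k<k_{*}}\beta_{k}^{\sigma-1}\leq C$, and
multiplying the relations \eqref{ratio} gives $\beta_{k}\asymp\mu^{k}\beta_{0}$.
\end{proof}

We turn to case (B). Now $s>2$, so $F'$ has a Lipschitz constant $L>0$ on
$\mathcal{B}$. We first transfer Lemma~\ref{lem:V} to $F$.

\begin{lemma}\label{lem:VF}
In case \textup{(B)}, normalize $\xd=0$ and $y=0$. Near $0\in X$, there is a
continuously differentiable function $V$ with $V(0)=0$ that satisfies \eqref{V1},
\eqref{V2} and
\begin{equation}\label{euler}
F'(x)\nabla V(x)=\ell(F(x))F(x)+O(\|F(x)\|).
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $F$ of degree $m$ at $0$, so that
$F-P=O(\|x\|^{s})$ and $F'-P'=O(\|x\|^{s-1})$. Write $\Delta=\|F(x)\|$. Since
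$c\|x\|^{1/\theta}\leq\Delta\leq C\|x\|$ and $s>1/\theta$, for small $x\neq0$ we
have
\begin{equation}\label{small}
\ell(\Delta)\asymp\ell(x),\qquad\|x\|^{s}\ell(x)=O(\Delta).
\end{equation}

We claim that for each $j\geq1$ there is a finite-dimensional subspace
$E_{j}\subset X$ with
\[
\dist(x,E_{j})\leq C(\Delta+\|x\|^{j}+\|x\|^{s})\quad\text{near }0.
\]
Take $E_{1}=\{0\}$. Given $E_{j}$, write $x=e+w$ with $e\in E_{j}$ and
$w\perp E_{j}$. Then
\[
F(x)=P(e)+F'(0)w+O(\|x\|\|w\|+\|x\|^{s}).
\]
The span $Y_{j}$ of $P(E_{j})$ has finite dimension. By (B), the operator
$X\to Y/Y_{j}$ induced by $F'(0)$ has closed range and a finite-dimensional kernel
$K_{j}$. Therefore
\[
\dist(w,K_{j})\leq C\dist(F'(0)w,Y_{j})\leq C(\Delta+\|x\|\|w\|+\|x\|^{s}),
\]
and $E_{j+1}=E_{j}+K_{j}$ has the claimed property.

Fix $E=E_{j}$ with $j\geq s$, and write $x=e+w$ with $e\in E$ and $w\perp E$. By
\eqref{small}, $\|w\|=O(\Delta)$. Moreover,
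\begin{equation}\label{split}
F(x)=P(e)+F'(x)w+O(\|w\|^{2}+\|x\|^{s}).
\end{equation}
Write $P(e)=\sum_{l}f_{l}(e)y_{l}$ with linearly independent $y_{l}\in Y$ and real
polynomials $f_{l}$ on $E$. By \eqref{split}, $f_{l}(e)=O(\Delta)$. Let $V_{E}$ be
given by Lemma~\ref{lem:V} for these polynomials, and put
\[
V(x)=V_{E}(e)+\bigl(\tfrac12\ell(w)+\tfrac14\bigr)\|w\|^{2},\qquad
\nabla V(x)=\nabla V_{E}(e)+\ell(w)w.
\]
For $0<\|w\|\leq\|w'\|$, we have
\[
\ell(w')w'-\ell(w)w=\ell(w')(w'-w)-\log(\|w'\|/\|w\|)\,w.
\]
The last term has norm at most $\|w'-w\|$, and $\ell(w')\leq\ell(w'-w)+\log2$. So
\eqref{V1} and \eqref{V2} hold on $E$ and on $E^{\perp}$ separately. By
\eqref{log}, they hold on $X$.

Finally, \eqref{V1}, \eqref{V3}, \eqref{log} and \eqref{small} give
\begin{align*}
F'(x)\nabla V_{E}(e)&=P'(e)\nabla V_{E}(e)
+O\bigl((\|w\|+\|x\|^{s-1})\|x\|\ell(x)\bigr)=\ell(\Delta)P(e)+O(\Delta),\\
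\ell(w)F'(x)w&=\ell(\Delta)F'(x)w+O(\Delta).
\end{align*}
Adding these and using \eqref{split} and \eqref{small}, we obtain \eqref{euler}.
\end{proof}

The residual need not decrease in case (B). The next lemma shows that any increase
is compensated by a decrease of $V$.

\begin{lemma}\label{lem:B}
In case \textup{(B)}, there is $\rho>0$ such that, for $\|x_{0}-\xd\|\leq\rho$,
$\delta\geq0$ and all finite $k\leq k_{*}$, the iterate $x_{k}^{\delta}$ is
well-defined and lies in $\mathcal{B}$. There are numbers
$W_{k}\geq c\|x_{k}^{\delta}-\xd\|^{2}$ such that, for $k<k_{*}$,
\begin{gather}
W_{k+1}\leq W_{k}-(1-\mu)\beta_{k},\label{W1}\\
W_{k}\leq\begin{cases}Ce^{-ck}&\text{if }\theta=1/2,\\
C(1+k)^{-2\theta/(1-2\theta)}&\text{if }\theta<1/2.\end{cases}\label{W2}
\end{gather}
\end{lemma}
\begin{proof}
Normalize $\xd=0$ and $y=0$, so that $\|y^{\delta}\|\leq\delta$, and take $V$ from
Lemma~\ref{lem:VF}. Integrating \eqref{V1} gives
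$V(x)=(\frac12\ell(x)+O(1))\|x\|^{2}$. Put $H=V/\ell(V)$, with $H(0)=0$. If
$\rho_{1}$ is small, then for $0<\|x\|\leq3\rho_{1}$,
\begin{equation}\label{H}
\ell(x)\leq\ell(V(x))\leq2\ell(x),\qquad\tfrac18\|x\|^{2}\leq H(x)\leq\|x\|^{2}.
\end{equation}
We decrease $\rho_{1}$ below whenever necessary.

Suppose that $k<k_{*}$ and that $x=x_{k}^{\delta}$ satisfies
$\|x\|\leq\rho_{1}$. By \eqref{res}, $F(x)\neq0$. Put
\[
l=\ell(F(x))\geq\ell(x)-C,\qquad\bar h=-\nabla V(x)/l.
\]
By \eqref{euler}, \eqref{res} and $\tau\mu>1$,
\[
\|b-A\bar h\|\leq\delta+C\|F(x)\|/l\leq(\tau^{-1}+C/l)\beta_{k}<\mu\beta_{k}.
\]
Hence the step $h$ is well-defined by Lemma~\ref{lem:alpha}. We now use Hanke's
monotonicity argument \cite{Hanke} with $\bar h$ in place of $\xd-x$. Since $J_{2}$
is the identity, \eqref{LM} and \eqref{mu} give
\begin{align*}
\alpha\langle h,h-\bar h\rangle
&=\langle J_{r}(b-Ah),(b-A\bar h)-(b-Ah)\rangle\\
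&\leq(\mu\beta_{k})^{r-1}\bigl(\|b-A\bar h\|-\mu\beta_{k}\bigr)\leq0.
\end{align*}
Together with \eqref{V1}, this yields
\[
\langle\nabla V(x),h\rangle\leq-l\|h\|^{2},\qquad\|h\|\leq\|\bar h\|\leq2\|x\|.
\]
In particular, $\|x+h\|\leq3\rho_{1}$. On the other hand,
$\|Ah\|\geq(1-\mu)\beta_{k}$ implies $\|h\|\geq c\|F(x)\|$, that is,
$\ell(h)\leq l+C$. By \eqref{V2},
\begin{align*}
V(x+h)-V(x)&\leq\langle\nabla V(x),h\rangle+\|h\|^{2}\int_{0}^{1}t\,(\ell(th)+C)\,dt\\
&\leq\bigl(-l+\tfrac12l+C\bigr)\|h\|^{2}\leq-\tfrac14\ell(x)\|h\|^{2}.
\end{align*}
Since $V(x+h)\leq V(x)$, it follows from \eqref{H} that
\begin{equation}\label{Hdec}
H(x+h)\leq\frac{V(x+h)}{\ell(V(x))}\leq H(x)-\tfrac18\|h\|^{2}.
\end{equation}
Let $\rho=\rho_{1}/3$. By induction, all iterates up to $k_{*}$ are well-defined
and satisfy $\|x_{k}^{\delta}\|^{2}\leq8H(x_{0})\leq\rho_{1}^{2}$.

Put $W_{k}=4LH(x_{k}^{\delta})+\beta_{k}$. By \eqref{mu},
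$\beta_{k+1}\leq\mu\beta_{k}+\frac L2\|h\|^{2}$, so \eqref{Hdec} gives \eqref{W1}.
For $k<k_{*}$, the residual $\beta_{k}$ is bounded by \eqref{res}, and
\eqref{stab1} with $2\theta\leq1$ gives $W_{k}\leq C\beta_{k}^{2\theta}\leq C$.
Hence
\[
W_{k+1}\leq W_{k}(1-cW_{k}^{\eta}),\qquad\eta=\frac{1-2\theta}{2\theta}.
\]
This proves \eqref{W2} if $\theta=1/2$. If $\theta<1/2$ and $k+1<k_{*}$, then, as
in \cite{dHQS,IN}, the inequality $(1-u)^{-\eta}\geq1+\eta u$ gives
$W_{k+1}^{-\eta}\geq W_{k}^{-\eta}+c\eta$, and \eqref{W2} follows.
\end{proof}

\section{Convergence Analysis for Exact Data}\label{sec:exact}
We can now state the main result.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{asm:XY}--\ref{asm:exp} hold, and let $\mu\in(0,1)$. There is
$\rho>0$ such that, for $\|x_{0}-\xd\|\leq\rho$, all iterates $x_{k}$ are
well-defined and converge to $\xd$. In case \textup{(A)},
\[
c\mu^{k}\|x_{0}-\xd\|\leq\|x_{k}-\xd\|\leq C\mu^{k}\|x_{0}-\xd\|.
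\]
In case \textup{(B)},
\[
\|x_{k}-\xd\|\leq\begin{cases}Ce^{-ck}&\text{if }\theta=1/2,\\
C(1+k)^{-\theta/(1-2\theta)}&\text{if }\theta<1/2.\end{cases}
\]
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem~4.1]{IN} imply case (A) with $s=2$ and
$\theta=(1+\varepsilon)/2$. Indeed, a $p$-convex space is reflexive and strictly
convex, $p$-convexity turns the Bregman stability estimate of \cite{IN} into
\eqref{stab2}, and the Bregman ball used there contains a ball centered at $\xd$.
The iterates in that theorem converge to $\xd$, so they enter our ball. Thus
$\|x_{k}-\xd\|$, and with it $D_{p}(\xd,x_{k})$, is $O(\mu^{k})$ for every
$\varepsilon\in(0,1]$ and every initial guess admitted in \cite{IN}. This also
answers the question on faster rates in \cite[Section~6]{INN}.
\end{remark}

\begin{remark}
Case (B) does not imply the TCC. For example, $F(t,z)=(z-t^{2},t^{3})$ satisfies
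\eqref{stab2} near $\xd=0$ with $\theta=1/3$. At $x=(t,t^{2})$, we have
$\|F(x)-F'(0)x\|\geq t^{2}$, whereas $\|F(x)\|=|t|^{3}$. Our proof in case (B)
gives no explicit value of $\rho$, and we do not know whether it extends to
non-Hilbert norms on $X$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\delta=0$ and $x_{0}\neq\xd$. In case (A), Lemma~\ref{lem:A} shows that
$k_{*}=\infty$ and
$\|x_{k}-\xd\|\asymp\beta_{k}\asymp\mu^{k}\|x_{0}-\xd\|$. In case (B),
Lemma~\ref{lem:B} gives $\|x_{k}-\xd\|\leq CW_{k}^{1/2}$, and \eqref{W2} proves the
claim for $k<k_{*}$. For $k\geq k_{*}$, we have $x_{k}=\xd$ by \eqref{stab1}.
\end{proof}

For analytic problems with finitely many unknowns, local uniqueness is enough.

\begin{corollary}
Let $X$ and $Y$ be Hilbert spaces with $\dim X<\infty$, let $p=2$, and let $F$ be
real analytic near an isolated solution $\xd$ of \eqref{NOE}. Then, for every
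$\mu\in(0,1)$, the LM-method is well-defined and converges to $\xd$ from every
initial guess sufficiently close to $\xd$.
\end{corollary}
\begin{proof}
The \L ojasiewicz inequality for the analytic function $\|F(x)-y\|^{2}$ at its
isolated zero gives \eqref{stab1} for some $\theta\in(0,1/2]$. Hence (B) holds with
any $s>1/\theta$.
\end{proof}

\section{Convergence Analysis for Noisy Data}\label{sec:noisy}
We next estimate the error at the stopping index and the number of steps. We write
$\log^{+}=\max\{\log,0\}$.

\begin{theorem}\label{thm:noisy}
Let Assumptions~\ref{asm:XY}--\ref{asm:exp} hold, and let $\mu\in(0,1)$ and
$\tau>1/\mu$. There is $\rho>0$ such that, for $\|x_{0}-\xd\|\leq\rho$ and
$\delta>0$, the index $k_{*}$ is finite and $x_{k}^{\delta}$ is well-defined for
$k\leq k_{*}$. In case \textup{(A)},
\[
\|x_{k_{*}}^{\delta}-\xd\|\leq C\delta,\qquad
k_{*}=\frac{\log^{+}(\|x_{0}-\xd\|/\delta)}{\log(1/\mu)}+O(1).
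\]
In case \textup{(B)},
\[
\|x_{k_{*}}^{\delta}-\xd\|\leq C_{F}((1+\tau)\delta)^{\theta},\qquad
k_{*}\leq\begin{cases}C(1+|\log\delta|)&\text{if }\theta=1/2,\\
C\delta^{-(1-2\theta)}&\text{if }\theta<1/2.\end{cases}
\]
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem~5.1]{IN} imply $\tau\mu>1$, and its proof bounds
$\sum_{k<k_{*}}\beta_{k}^{p}$ independently of $\delta$. For small $\delta$, the
stability estimate therefore brings those iterates into our ball within a bounded
number of steps. So under these hypotheses the error is $O(\delta)$ and
$k_{*}\leq\log(1/\delta)/\log(1/\mu)+O(1)$ as $\delta\to0$. The additional upper
bound on $\mu$ that \cite{IN} imposes to get a logarithmic estimate is not needed.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Well-definedness was shown in Lemmas~\ref{lem:A} and~\ref{lem:B}. In both cases
$\sum_{k<k_{*}}\beta_{k}<\infty$, so $k_{*}$ is finite. We have
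$\|F(x_{k_{*}}^{\delta})-y\|\leq(1+\tau)\delta$. The error bounds follow from
Lemma~\ref{lem:A} and \eqref{stab1}, respectively. If $k_{*}=0$, they imply the
remaining claims, so let $k_{*}\geq1$.

In case (A), $\beta_{k_{*}}\leq\tau\delta<\beta_{k_{*}-1}$ and Lemma~\ref{lem:A}
give $\mu^{k_{*}}\beta_{0}\asymp\delta$. Since $\beta_{0}\asymp\|x_{0}-\xd\|$ by
\eqref{res}, the formula for $k_{*}$ follows.

In case (B), put $j=\lfloor k_{*}/2\rfloor$. Summing \eqref{W1} gives
\[
\tfrac12(1-\mu)\tau\delta k_{*}\leq(1-\mu)\sum_{k=j}^{k_{*}-1}\beta_{k}\leq W_{j}.
\]
By \eqref{W2}, we obtain $\delta\leq Ce^{-ck_{*}}$ if $\theta=1/2$, and
$\delta\leq Ck_{*}^{-1/(1-2\theta)}$ if $\theta<1/2$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
In the examples below, $X$ and $Y$ are Hilbert spaces, $p=r=2$, $\xd=0$, and
$\mu\in(0,1)$ is arbitrary. If $F(x_{0})\neq y$ and
$F'(x_{0})^{*}(y-F(x_{0}))=0$, then $h_{\alpha}=0$ for every $\alpha$, and
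\eqref{mu} has no root. We then say that the method breaks down at $x_{0}$.

\begin{example}[the threshold $1/s$]\label{ex:s}
Let $s>1$, $X=Y=\R$ and
\[
F(x)=\int_{0}^{x}\bigl|u\sin(\log|u|)\bigr|^{s-1}\,du.
\]
Away from $0$, $F$ is locally of class $C^{s}$. The relation
$F(e^{\pi}x)=e^{\pi s}F(x)$ shows that it is of class $C^{s}$ near $0$ as well. Let
$Z=\{0\}\cup\{\pm e^{j\pi}\mid j\in\mathbb{Z}\}$. We have
$|u\sin(\log|u|)|\geq c\dist(u,Z)$, and every interval of length $a$ contains a
subinterval of length $ca$ at distance at least $ca$ from $Z$. Hence
$|F(x)-F(z)|\geq c|x-z|^{s}$, which is \eqref{stab2} with $\theta=1/s$. The method
breaks down at the points $e^{-j\pi}$, which tend to $\xd$.
\end{example}

\begin{example}[the threshold $1/3$]\label{ex:three}
Let $X=\ell^{2}(\mathbb{N})$, $Y=X\oplus X$ and $t_{j}=2^{-j}$. For $x=(\xi_{j})$,
define the cubic polynomial
\[
F(x)=\Bigl(\bigl((\xi_{j}-t_{j})^{3}\bigr)_{j},\ \|x\|^{2}x-(\xi_{j}^{3})_{j}\Bigr).
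\]
Let $z=(\zeta_{j})$, $h=x-z$ and $\sigma=\|x\|^{2}+\|z\|^{2}\geq\|h\|^{2}/2$. The
first components of $F(x)$ and $F(z)$ differ by at least $\|h\|_{\infty}^{3}/4$.
Moreover,
\[
\langle\|x\|^{2}x-\|z\|^{2}z,h\rangle\geq\tfrac12\sigma\|h\|^{2},\qquad
\|(\xi_{j}^{3}-\zeta_{j}^{3})_{j}\|\leq\tfrac32\sigma\|h\|_{\infty}.
\]
So if $\|h\|_{\infty}\leq\|h\|/6$, the second components differ by at least
$\|h\|^{3}/8$. Thus \eqref{stab2} holds on all of $X$ with $\theta=1/3$. Let $e_{j}$
be the $j$-th unit vector. At $x_{0}=t_{j}e_{j}$, we have
$F(x_{0})-F(0)=(t_{j}^{3}e_{j},0)$, and the derivative of $(\xi_{j}-t_{j})^{3}$
vanishes. The method breaks down at these points, which tend to $\xd$.
\end{example}

Examples~\ref{ex:s} and~\ref{ex:three} show that neither $\theta>1/\min\{s,3\}$ in
(A) nor $\theta>1/s$ in (B) can be relaxed to an equality. Example~\ref{ex:three}
also shows that the condition on $F'(\xd)$ in (B) cannot be dropped, even for
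polynomials.

\begin{example}[the rates in case (B)]
Let $a\geq2$ be an integer and $F(t,z)=t^{2a}+z^{2}$ on $\R^{2}$. Then
\eqref{stab1} and (B) hold with $\theta=1/(2a)$. For $y^{\delta}=y=0$, the step is
$h=-(1-\mu)F\nabla F/|\nabla F|^{2}$. In the variables $t>0$ and $\zeta=|z|/t^{a}$,
it reads
\[
t_{+}=t(1-2a\sigma t^{2a-2}),\quad
\zeta_{+}=\zeta|2\sigma-1|\Bigl(\frac{t}{t_{+}}\Bigr)^{a},\quad
\sigma=\frac{(1-\mu)(1+\zeta^{2})}{4\zeta^{2}+4a^{2}t^{2a-2}}.
\]
In the limit $t\to0$, the map $\zeta\mapsto\zeta_{+}$ has the fixed point
$\zeta_{*}=\sqrt{(1-\mu)/(3+\mu)}$, with derivative $-2-\mu$. Hence there are a
compact interval $I\subset(0,\infty)$ around $\zeta_{*}$ and $\bar t>0$ such that,
for $0<t\leq\bar t$, the left endpoint of $I$ is mapped above $I$, the right
endpoint is mapped below $I$, and $0<t_{+}<t$ for all $\zeta\in I$.

Fix any $t_{0}\in(0,\bar t\,]$. The intermediate value theorem gives inductively
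nested compact intervals $I=I_{0}\supset I_{1}\supset\cdots$ such that
$\zeta_{0}\mapsto\zeta_{k}$ maps $I_{k}$ onto $I$ and its endpoints onto those of
$I$. For $\zeta_{0}\in\bigcap I_{k}$, all $\zeta_{k}$ lie in $I$. Then
$\sigma\asymp1$ and $t_{k+1}^{2-2a}-t_{k}^{2-2a}\asymp1$, so
\[
\|x_{k}-\xd\|\asymp(1+k)^{-\theta/(1-2\theta)},\qquad
F(x_{k})\asymp(1+k)^{-1/(1-2\theta)}.
\]
Consequently, $k_{*}\asymp\delta^{-(1-2\theta)}$ and
$\|x_{k_{*}}^{\delta}-\xd\|\asymp\delta^{\theta}$ as $\delta\to0$. Thus, under
\eqref{stab1} with $\theta=1/4,1/6,\dots$, all three rates in case (B) are attained
from initial guesses arbitrarily close to $\xd$.
\end{example}

\end{document}
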